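\documentclass[preprint]{elsarticle}
\usepackage{amsmath, amsthm, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\def\gl{\gamma_p^{\mathrm{lin}}}
\def\gn{\gamma_p^{\mathrm{nl}}}
\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cZ{\mathcal{Z}}

\begin{document}
\begin{frontmatter}
\title{The Sharp Gap between Linear and Nonlinear $L_p$ Output Feedback Control for Every Finite $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We compare three performance limits of a linear time-invariant plant of order $n$: the optimal $H_\infty$ norm $\gamma^*$, the optimal $L_p$ gain over linear time-invariant controllers, and the optimal $L_p$ gain over causal nonlinear controllers that tolerate process and measurement noise. For $1<p<\infty$ and any numbers of inputs and outputs, both $L_p$ limits lie between $c_p\gamma^*$ and $C_pn^{|1/2-1/p|}\gamma^*$. For $p=1$ and SISO plants, the same holds with exponent $1$. For each $p$ and $n\ge2$, one SISO sensitivity problem attains both ends up to constants. This determines the order of the largest advantage of nonlinear over linear control. We also obtain an exact value. If a nonzero strictly proper SISO plant has no poles or zeros in the open right half plane and only simple ones on the imaginary axis, then its optimal nonlinear $L_p$ sensitivity is $1$ for every finite $p$. For $p\neq2$, linear controllers stay away from this value even for an integrator.
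\end{abstract}
\end{frontmatter}

\section{Introduction}
Performance limitation analysis asks what no controller can achieve, and which features of the plant are responsible. For the $H_\infty$ norm, the classical answers involve the unstable poles and zeros \cite{Chen}. Waki, Ebihara and Sebe \cite{WES} unified several of these answers for SISO generalized plants. They expressed the optimal norm $\gamma^*$ as the maximum of an eigenvalue, built from the invariant zeros in the open right half plane, and one term for each zero on the imaginary axis or at infinity. In particular, zeros on the axis do not interact.

For the $L_2$ gain, $\gamma^*$ limits nonlinear controllers as well \cite{KP}. We ask what remains of this when signals are measured in $L_p$. We show that $\gamma^*$ is still a limit, up to a constant that does not depend on the plant. Linear controllers suffer from a second limit, caused by the interaction of the zeros, which can be larger by a power of the plant order. We find that power, and we construct nonlinear controllers that remove the second limit.

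\subsection*{Contribution}
We study the generalized plant
\begin{align}\label{plant}
\left\{\begin{array}{l}
\dot x=Ax+B_1w+B_2u+d,\quad x(0)=0,\\
z=C_1x+D_{11}w+D_{12}u,\\
y=C_2x+D_{21}w+\nu,
\end{array}\right.
\end{align}
where $A\in\bbR^{n\times n}$, $n\ge1$, $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. As in \cite{WES}, the plant is called SISO if $w,u,z,y$ are scalar. The noises $d,\nu$ serve to define stability.

Let $\gl$ be the infimal $L_p$ gain from $w$ to $z$ over finite-dimensional, internally stabilizing, linear time-invariant (LTI) controllers, and let $\gamma^*=\gamma_2^{\mathrm{lin}}$. Let $\gn$ be the infimum over causal controllers that stabilize with finite gain and whose performance bound grows at most linearly with the noise (Definition \ref{def}). The next theorem collects Theorems \ref{thm:case1}, \ref{thm:case2} and \ref{thm:sharp}.

\begin{theorem}\label{thm:main}
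Let $1\le p<\infty$. Put $\alpha=|1/2-1/p|$ if $p>1$, and $\alpha=1$ if $p=1$. There are positive constants $c_p,C_p$, depending only on $p$, with the following properties.
\begin{enumerate}
\item Every plant \eqref{plant}, assumed to be SISO if $p=1$, satisfies
\[
c_p\,\gamma^*\le\gn\le\gl\le C_p\,n^{\alpha}\gamma^*.
\]
\item For every $n\ge2$ and $\eta>0$, there is a SISO plant of order $n$, with $D_{12}=D_{21}=1$ and no invariant zeros on the imaginary axis, such that
\[
1\le\gamma^*\le1+\eta,\qquad 1\le\gn\le1+\eta,\qquad \gl\ge c_p\,n^{\alpha}.
\]
\end{enumerate}
Hence the supremum of $\gl/\gn$ over the plants in part 1 with $\gamma^*>0$ is of exact order $n^\alpha$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The exponent is discontinuous. It tends to $1/2$ as $p\downarrow1$, and it equals $1$ at $p=1$.
\item For $p>1$, the constants do not depend on the numbers of inputs and outputs. Part 1 needs no assumption on zeros or on the ranks of $D_{12},D_{21}$.
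\item The upper bound is obtained with a standard suboptimal $H_\infty$ controller of order $n$. By part 2, no other LTI design has a better worst-case order.
\end{enumerate}
\end{remark}

We prove part 1 separately in two cases.
\begin{description}
\item[Case 1] $1<p<\infty$, and the dimensions of $w,u,z,y$ are arbitrary.
\item[Case 2] $p=1$, and the plant is SISO.
\end{description}

\subsection*{Why can nonlinear controllers do better?}
The following computation is only a motivation. Take $\dot x=u$ and $z=y=x+w$, and apply the damper $u=-|y|^{p-1}\sgn y$. Then
\[
0\le\tfrac12x(T)^2=\int_0^T|y|^{p-1}\sgn(y)\,(w-y)\,dt,
\]
and H\"older's inequality gives $\|z\|_p\le\|w\|_p$. An LTI controller must remove the mean of a rapidly oscillating disturbance, and this can increase its $L_p$ norm. The damper seeks the best $L_p$ approximation by a constant instead.

The damper itself does not have finite gain, and it is not designed for unstable plants. We replace it by a sampled gradient method that adapts to the size of the signal and runs at a separate rate for each pole.

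\subsection*{Related work}
Khargonekar and Poolla \cite{KP} showed that nonlinear controllers give no advantage for $p=2$. In discrete time, linear time-varying controllers give none for the other induced norms either \cite{SD,CD}. For the peak-to-peak gain, Dahleh and Shamma \cite{DS} showed by linearization that sufficiently smooth nonlinear controllers give no advantage. Stoorvogel \cite{Stoorvogel} then showed by example that general nonlinear controllers can be strictly better. These two papers are the closest to our question. They concern $p=\infty$, which we do not treat, and they do not determine the size of the advantage. Fang and Zhu \cite{FZ} gave entropy bounds on $p$-th moments in stochastic loops with arbitrary causal controllers.

Several tools come from elsewhere. The upper bound for $p=1$ is the inequality of Boyd and Doyle \cite{BD}. Lemma \ref{lem:gain} adapts to state-space systems the decomposition of Nazarov, Oberlin and Thiele \cite{NOT}, which rests on an inequality of Borwein and Erd\'elyi \cite{BE}. The update in Lemma \ref{lem:track} is online gradient descent \cite{Zinkevich} with an adaptive step size \cite{DHS}. Lemma \ref{lem:test} is an averaged form of the linearization in \cite{DS}, based on the integration by parts familiar from Stein's identity. The exponent $|1/2-1/p|$ also governs projections onto $n$-dimensional subspaces of $L_p$ \cite{Lewis}, which is a static analogue of our problem.

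\subsection*{Organization of this paper}
Section \ref{sec:pre} states two lemmas on signals. Section \ref{sec:problem} defines the control problem and derives certificates that apply to nonlinear controllers. Sections \ref{sec:case1} and \ref{sec:case2} treat Cases 1 and 2. Section \ref{sec:app} constructs the nonlinear controllers and proves part 2, and Section \ref{sec:con} concludes. The appendices contain the facts that we quote and the proofs of the two lemmas.

\subsection*{Notation and symbols}
Throughout, $1\le p<\infty$, $1/p+1/q=1$, and $|\cdot|$ is the Euclidean norm. We write $\|f\|_p=(\int|f|^p)^{1/p}$ and $\langle g,f\rangle=\int g^Tf$. Signals on $[0,\infty)$ are extended by zero. $RH_\infty$ is the set of real, proper, stable rational matrices.

A transfer function $H$ is identified with its convolution operator. Its adjoint is $H^*$ and its $L_p$ gain is $\|H\|_{(p)}$, so $\|H\|_{(2)}$ is the $H_\infty$ norm. For scalar $H$, we have $\|H\|_{(p)}=\|H\|_{(q)}$ and $\|H\|_{(2)}\le\|H\|_{(p)}\le\|H\|_{(1)}$, and $\|H\|_{(1)}$ is the total mass of the absolute impulse response. The letter $\kappa$ denotes constants that may depend on the plant and the controller, and $C$ denotes absolute constants.

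\section{Preliminaries}\label{sec:pre}
Both lemmas of this section are proved in \ref{app:proofs}. The first compares the gains of a linear system.

\begin{lemma}\label{lem:gain}
Let $1<p<\infty$. If $H\in RH_\infty$ has a stable realization with $m\ge1$ states, then $\|H\|_{(p)}\le C_p\,m^{|1/2-1/p|}\|H\|_{(2)}$.
\end{lemma}

The second says that a causal rule can fit a signal in $L_p$ almost as well as any slowly varying coefficients chosen with hindsight. It is essential that its constant does not depend on the rates $\varepsilon_j$ or on their ratios.

\begin{lemma}\label{lem:track}
For $m\ge1$ and $0<\eta<1$, there is $C_0=C_0(m,p,\eta)$ with the following property. Let $\varepsilon_1,\dots,\varepsilon_m>0$, and let $f_1,\dots,f_m:[0,\infty)\to[-1,1]$ be measurable. Then there are commensurate periods $\tau_j\ge1/(C_0\varepsilon_j)$ and a rule assigning functions $\theta_1,\dots,\theta_m$ to each scalar $r\in L_p^{\mathrm{loc}}$ such that:
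\begin{enumerate}
\item On each interval $[k\tau_j,(k+1)\tau_j)$, $\theta_j$ is constant, and its value is a Borel function of $r|_{[0,k\tau_j]}$.
\item If $r\in L_p$, then $\|\theta_j\|_p\le C_0\|r\|_p$. Moreover, for all locally absolutely continuous $\vartheta_j$ with $\vartheta_j,\dot\vartheta_j\in L_p$,
\begin{align}\label{track}
\Big\|r-\sum_j\theta_jf_j\Big\|_p\le\Big\|r-\sum_j\vartheta_jf_j\Big\|_p
+\eta\|r\|_p+\eta\sum_j\Big(\|\vartheta_j\|_p+\frac{\|\dot\vartheta_j\|_p}{\varepsilon_j}\Big).
\end{align}
\end{enumerate}
\end{lemma}

\section{$L_p$ output feedback control problem and its reformulation}\label{sec:problem}
\subsection{Controllers and the Youla form}
\begin{definition}\label{def}
A controller is a causal map $u=K(y)$ on $L_p^{\mathrm{loc}}[0,\infty)$. It \emph{attains the level} $\gamma$ if the following holds. For all $w,d,\nu\in L_p$, the closed loop has a unique solution, which depends causally and Borel measurably on $(w,d,\nu)$, and
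\begin{align*}
\|x\|_p+\|u\|_p&\le\kappa(\|w\|_p+\|d\|_p+\|\nu\|_p),\\
\|z\|_p&\le\gamma\|w\|_p+\kappa(\|d\|_p+\|\nu\|_p)
\end{align*}
for a constant $\kappa$. The infimum of the attainable levels is $\gn$.
\end{definition}

For a stabilizing LTI controller, this just says that the gain from $w$ to $z$ is at most $\gamma$. Thus $\gn\le\gl$. The noise term excludes nonlinear controllers whose performance is destroyed by arbitrarily small noise.

Choose $F,L$ so that $A+B_2F$ and $A+LC_2$ are Hurwitz, and put
\[
\dot{\hat x}=A\hat x+B_2u-Lr,\quad\hat x(0)=0,\qquad r=y-C_2\hat x,\qquad v=u-F\hat x.
\]
The error $\tilde x=x-\hat x$ satisfies
\begin{align}\label{error}
\dot{\tilde x}=(A+LC_2)\tilde x+(B_1+LD_{21})w+d+L\nu,\qquad r=C_2\tilde x+D_{21}w+\nu.
\end{align}
For $d=\nu=0$, we get $r=T_3w$ and $z=T_1w+T_2v$ with $T_1,T_2,T_3\in RH_\infty$. By the Youla parametrization \cite{Francis}, the closed loops of stabilizing LTI controllers are exactly $T_1+T_2QT_3$ with $Q\in RH_\infty$.

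\begin{lemma}\label{lem:youla}
Suppose that $K$ attains the level $\gamma$. Then there is a causal Borel map $\mathcal Q$ on $L_p[0,\infty)$ with $\|\mathcal Q(r)\|_p\le\kappa\|r\|_p$ such that
\[
Z(w):=T_1w+T_2\mathcal Q\big((T_3w)|_{[0,\infty)}\big)
\]
satisfies, for all $w\in L_p(\bbR)$,
\begin{align}\label{Zbound}
\|Z(w)\|_p\le\gamma\|w\|_p+\kappa\|w1_{(-\infty,0)}\|_p.
\end{align}
\end{lemma}
\begin{proof}
By \eqref{error}, $r\in L_p$ whenever $w,d,\nu\in L_p$. The triple $(\hat x,y,u)$ solves the closed loop for the input $(0,-Lr,r)$. By uniqueness, $v=\mathcal Q(r)$ for a map $\mathcal Q$ with the stated properties.

Split $w=w_-+w_+$ at time $0$ and put $\rho=(T_3w_-)|_{[0,\infty)}$. The input $(w_+,-L\rho,\rho)$ gives $r=T_3w_++\rho$. It also gives $z=T_1w_++T_2\mathcal Q(r)+T_4\rho$ with a fixed $T_4\in RH_\infty$. Hence $Z(w)=z+T_1w_--T_4\rho$, and \eqref{Zbound} follows.
\end{proof}

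\subsection{Certificates for nonlinear controllers}
We call $(\varphi,\psi)$ a \emph{test pair} if both are real, bounded, exponentially decaying signals on $\bbR$ with
\[
T_3\varphi=0\ \text{ on }(-\infty,0),\qquad T_2^*\psi=0\ \text{ on }(0,\infty).
\]
The disturbance $\varphi$ is invisible before time $0$, and no action after time $0$ affects $\langle\psi,z\rangle$. One pair gives a good bound in $L_2$. In $L_p$, we superpose many translates at random.

\begin{lemma}\label{lem:test}
Let $(\varphi,\psi)$ be a test pair, let $h>0$, and put $\varphi_l=\varphi(\cdot-lh)$ and $\psi_l=\psi(\cdot-lh)$ for $l=1,\dots,J$. Suppose that $\psi_l=\sum_{k=1}^m\Lambda_{lk}e_k$, where $e_k\in L_q(\bbR)$ and $\Lambda\in\bbR^{J\times m}$ has rank $J$. Let $a_1,\dots,a_m$ be independent with density $\varrho$, which is either standard normal or $\frac12e^{-|t|}$, and put $\sigma=-\varrho'/\varrho$. If the level $\gamma$ is attainable, then
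\[
J\,|\langle\psi,T_1\varphi\rangle|\le\gamma\;\bbE\Big[\Big\|\sum_k\sigma(a_k)e_k\Big\|_q\,\Big\|\sum_l(\Lambda a)_l\varphi_l\Big\|_p\Big].
\]
\end{lemma}
\begin{proof}
Translate all $\varphi_l,\psi_l,e_k$ to the right by $t_0>0$. Put $\beta=\langle\psi,T_1\varphi\rangle$ and $H(b)=Z(\sum_lb_l\varphi_l)$ for $b\in\bbR^J$. The map $H$ is Borel and grows at most linearly.

A change of $b_l$ changes the argument of $\mathcal Q$, and hence its value, only after time $t_0+lh$. There $T_2^*\psi_l$ vanishes. So increasing $b_l$ by $t$ increases $\langle\psi_l,H(b)\rangle$ by exactly $t\beta$. The same is true of $\bar H(b)=\bbE H(\Lambda a+b)$.

For $e\in L_q$ and $c\in\bbR^m$, we have
\[
\langle e,\bar H(\Lambda c)\rangle=\int\langle e,H(\Lambda a)\rangle\prod_k\varrho(a_k-c_k)\,da.
\]
By dominated convergence, this is differentiable at $c=0$, with partial derivatives $\bbE[\sigma(a_k)\langle e,H(\Lambda a)\rangle]$. Since $\Lambda$ has a right inverse, $\langle e,\bar H\rangle$ is differentiable at $0$. The chain rule gives
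\[
\bbE\Big\langle\sum_k\sigma(a_k)e_k,H(\Lambda a)\Big\rangle
=\sum_{k,l}\Lambda_{lk}\,\partial_l\langle e_k,\bar H\rangle(0)
=\sum_l\partial_l\langle\psi_l,\bar H\rangle(0)=J\beta.
\]
Apply H\"older's inequality and \eqref{Zbound}. The contribution of the last term of \eqref{Zbound} tends to zero as $t_0\to\infty$.
\end{proof}

We will also use the following estimate. For bounded, exponentially decaying $\varphi$ and fixed $h$,
\begin{align}\label{square}
\int_\bbR\Big(\sum_{l=1}^J|\varphi_l|^2\Big)^{p/2}dt\le J\int_0^h\Big(\sum_{l\in\mathbb Z}|\varphi(t-lh)|^2\Big)^{p/2}dt+O(1)
\end{align}
as $J\to\infty$. Indeed, the first term bounds the integral over $[0,Jh]$, and the integrand decays exponentially outside this interval.

\section{Analysis of Case 1}\label{sec:case1}
\begin{theorem}\label{thm:case1}
For $1<p<\infty$, every plant \eqref{plant} satisfies
\[
\frac{\gamma^*}{\sqrt{\max\{p,q\}-1}}\le\gn\le\gl\le C_p\,n^{|1/2-1/p|}\gamma^*.
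\]
\end{theorem}
\begin{proof}
The last inequality follows from Fact \ref{fact:order} and Lemma \ref{lem:gain} with $m\le2n$.

For the first, let $K$ attain the level $\gamma$. We enlarge the plant. The new disturbance is $(w,w',w'')$, the noises $d,\nu$ are replaced by $d+\epsilon w'$ and $\nu+\epsilon w''$, and the new controlled output is $(z,\epsilon x,\epsilon u)$. For this plant, $K$ attains a level $\gamma_\epsilon=\gamma+O(\epsilon)$. Its optimal $H_\infty$ norm $\gamma^*_\epsilon$ is at least $\gamma^*$.

Form $T_1,T_2,T_3$ for the enlarged plant. The response $(x,u)$ to $v$ alone satisfies $v=u-Fx$, so $T_2$ has a constant left inverse. The disturbance with $(w,\epsilon w',\epsilon w'')=(0,-L\rho,\rho)$ gives $r=\rho$, so $T_3$ has a constant right inverse. Inner-outer factorization and completion \cite{Francis} therefore give
\[
T_2=\Theta_2\begin{pmatrix}O_2\\0\end{pmatrix},\qquad T_3=\begin{pmatrix}O_3&0\end{pmatrix}\Theta_3,
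\]
where $\Theta_2,\Theta_3$ are square, real rational and all-pass, and $O_2^{\pm1},O_3^{\pm1}\in RH_\infty$.

By Fact \ref{fact:four}, applied to $\Theta_2^*T_1\Theta_3^*$, the number $\gamma_\epsilon^*$ is the supremum of $\langle\psi,T_1\varphi\rangle$ over
\[
\varphi=\Theta_3^*\begin{pmatrix}\xi_1\\\xi_2\end{pmatrix},\qquad\psi=\Theta_2\begin{pmatrix}g_1\\g_2\end{pmatrix},\qquad\|\varphi\|_2=\|\psi\|_2=1,
\]
with $\xi_1$ supported in $(0,\infty)$ and $g_1$ in $(-\infty,0)$. By density, we may take all $\xi_i,g_i$ smooth with compact support. Since $T_3\varphi=O_3\xi_1$ and $T_2^*\psi=O_2^*g_1$, we obtain a test pair of Schwartz functions.

Apply Lemma \ref{lem:test} with normal $a_l$, $\Lambda=I$ and $e_l=\psi_l$. Here $\sigma(t)=t$. A centered Gaussian vector $g$ of any dimension satisfies $(\bbE|g|^s)^{2/s}\le\max\{1,s-1\}\,\bbE|g|^2$. Together with H\"older's inequality, this gives
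\[
J|\langle\psi,T_1\varphi\rangle|\le\gamma_\epsilon\sqrt{\max\{p,q\}-1}\;\Big\|\Big(\sum_l|\psi_l|^2\Big)^{1/2}\Big\|_q\Big\|\Big(\sum_l|\varphi_l|^2\Big)^{1/2}\Big\|_p.
\]
Use \eqref{square} for both factors, divide by $J$, and let $J\to\infty$. As $h\to0$, the sum $h\sum_{l\in\mathbb Z}|\varphi(t-lh)|^2$ tends to $1$ uniformly in $t$, and likewise for $\psi$. The powers of $h$ cancel because $(1/p-1/2)+(1/q-1/2)=0$. Hence $\gamma^*_\epsilon\le\gamma_\epsilon\sqrt{\max\{p,q\}-1}$. Finally let $\epsilon\to0$.
\end{proof}

\section{Analysis of Case 2}\label{sec:case2}
For $p=1$, the dual signal must be bounded, so a Gaussian superposition is not available. For scalar signals, it suffices to test at one frequency and one time scale, and there a bounded substitute exists.

\begin{theorem}\label{thm:case2}
For $p=1$, every SISO plant satisfies $\gamma^*/C\le\gn\le\gl\le(4n+1)\gamma^*$.
\end{theorem}
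\begin{proof}
The last inequality follows from Facts \ref{fact:order} and \ref{fact:BD}. For the first, let $K$ attain the level $\gamma$. Following the form of the formula in \cite{WES}, we treat the boundary zeros and the interior zeros separately.

\emph{Step 1: boundary zeros.} Fix $\omega\in\bbR$ and a smooth $\chi:\bbR\to[0,1]$ with compact support in $(0,\infty)$. Put
\[
w=\chi(t/T)\cos\omega t,\qquad\psi=\chi(t/T)\cos(\omega t+\arg T_1(i\omega)).
\]
For $H\in RH_\infty$, the signal $Hw$ differs from $\chi(t/T)\Re(H(i\omega)e^{i\omega t})$ by $O(1)$ in $L_1$ and by $O(1/T)$ in $L_\infty$. The analogous statement holds for $H^*\psi$. Now
\[
\langle\psi,T_1w\rangle=\langle\psi,Z(w)\rangle-\langle T_2^*\psi,\mathcal Q(T_3w)\rangle.
\]
Divide by $T$, use Lemma \ref{lem:youla}, and let $T\to\infty$. Then let $\chi$ approach the indicator of an interval. We obtain
\[
|T_1(i\omega)|\le2\gamma+2\kappa|T_2(i\omega)T_3(i\omega)|.
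\]
By continuity, this also holds at $\omega=\infty$. Thus $|T_1|\le2\gamma$ on the set $\mathcal B$ of zeros of $T_2T_3$ in $i\bbR\cup\{\infty\}$. This finishes the proof if $T_2T_3\equiv0$.

\emph{Step 2: separation.} Otherwise write $T_2=NO_2$ and $T_3=MO_3$, where $N,M$ are finite Blaschke products and $O_2,O_3\in RH_\infty$ have no zeros in the open right half plane. Let $\Gamma:L_2(0,\infty)\to L_2(-\infty,0)$ be the Hankel operator with symbol $T_1/(NM)$. By Fact \ref{fact:four}, there is $Q_0\in RH_\infty$ for which the $H_\infty$ norm of $H_0=T_1+NMQ_0$ is arbitrarily close to $\|\Gamma\|$. Put
\[
W_\epsilon=(1+\epsilon s)^{-k}\prod_j\frac{s-i\omega_j}{s-i\omega_j+\epsilon},
\]
where $k$ is the relative degree of $T_2T_3$ and the $i\omega_j$ are its imaginary zeros, with multiplicity. Then $Q=W_\epsilon Q_0/(O_2O_3)\in RH_\infty$, and its closed loop is $W_\epsilon H_0+(1-W_\epsilon)T_1$. On the imaginary axis, $|W_\epsilon|\le1$, and $W_\epsilon\to1$ uniformly outside each neighborhood of $\mathcal B$ as $\epsilon\to0$. Hence $\gamma^*\le\|\Gamma\|+4\gamma$. It remains to prove $\|\Gamma\|\le C\gamma$.

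\emph{Step 3: reduction to one scale.} For $\Re\lambda>0$, put $k_\lambda=e^{\lambda t}1_{t<0}$ and $g_\lambda=|t|k_\lambda$. Then
\[
k_\lambda=\int_0^\infty g_{\lambda+\mu}\,d\mu,\qquad\int_0^\infty\|g_{\lambda+\mu}\|_2\,d\mu=\sqrt2\,\|k_\lambda\|_2.
\]
By Fact \ref{fact:rkt}, it suffices to show $\|\Gamma^*g_\lambda\|_2\le C\gamma\|g_\lambda\|_2$. Rescaling time does not change $\gamma$, so we assume $\lambda=1+i\omega$. Then $\|g_\lambda\|_2=1/2$.

Let $g$ be the real or the imaginary part of $g_\lambda$, and put $\xi=\Gamma^*g$, $\varphi=M^*\xi$ and $\psi=Ng$. Since $T_3\varphi=O_3\xi$ and $T_2^*\psi=O_2^*g$, this is a test pair. It satisfies
\[
\langle\psi,T_1\varphi\rangle=\|\xi\|_2^2=\|\varphi\|_2^2.
\]
We must show $\|\varphi\|_2\le C\gamma$.

\emph{Step 4: a bounded superposition.} Take $h=1$. We claim that, for every $J$, there is a representation as in Lemma \ref{lem:test} with
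\begin{align}\label{frame}
\|\Lambda\|\le C\quad\text{(operator norm)},\qquad\sum_k|e_k(t)|\le C\quad(t\in\bbR).
\end{align}
Put $y_l(t)=e^{-i\omega t}(Ng_\lambda)(t-l)$. For $c\in\bbR^J$, the function $y=\sum_lc_ly_l$ is the image of $\sum_lc_le^{-i\omega l}g_1(\cdot-l)$ under the all-pass filter $N(s+i\omega)$. The function $g_1$ is Lipschitz, and $g_1,\dot g_1$ decay exponentially. Therefore $\|y\|_2+\|\dot y\|_2\le C|c|$.

Let $h_{jk}$ be the orthonormal Haar system on $\bbR$. Level $j=0$ consists of the indicators of the unit intervals, and level $j\ge1$ lives on dyadic intervals of length $2^{1-j}$. By Poincar\'e's inequality, the coefficients of $y$ at level $j$ have $\ell_2$ norm at most $C2^{-j}|c|$. Put $\tilde h_{jk}=2^{-3j/4}h_{jk}$. Then $\sum_{j,k}|\tilde h_{jk}|\le\sum_j2^{-j/4}$, and the coefficients of $y$ with respect to all the $\tilde h_{jk}$ have $\ell_2$ norm at most $C|c|$.

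Each $y_l$ is continuous and vanishes at infinity. So there is a finite set of indices $(j,k)$ for which the partial Haar sum of every $y_l$ has uniform error at most $1/J$. Multiply by $e^{i\omega t}$ and take real or imaginary parts. This expresses $\psi_l$ through the functions $\tilde h_{jk}\cos\omega t$, $\tilde h_{jk}\sin\omega t$ and one remainder. Let the $e_k$ be these functions together with the $J$ remainders. Then $\Lambda=(\Lambda_0\ \ I_J)$ with $\|\Lambda_0\|\le C$. This matrix has rank $J$, and \eqref{frame} holds.

Apply Lemma \ref{lem:test} with the density $\frac12e^{-|t|}$. Now $\sigma=\sgn$, so $\|\sum_k\sigma(a_k)e_k\|_\infty\le C$. Also
\[
\bbE\Big|\sum_l(\Lambda a)_l\varphi_l(t)\Big|\le\sqrt2\,\|\Lambda\|\Big(\sum_l\varphi_l(t)^2\Big)^{1/2}.
\]
By \eqref{square} and the Cauchy--Schwarz inequality on $[0,1]$, we obtain $J\|\varphi\|_2^2\le C\gamma(J\|\varphi\|_2+O(1))$. Letting $J\to\infty$ completes the proof.
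\end{proof}

\section{Application to limitation analysis of the sensitivity function}\label{sec:app}
Let $P(s)=P_\infty+c^T(sI-A)^{-1}b$ be a nonzero SISO system with a minimal realization of order $n$. Its sensitivity problem is the generalized plant
\begin{align}\label{sens}
\dot x=Ax+bu+d,\qquad z=c^Tx+w+P_\infty u,\qquad y=c^Tx+w+\nu.
\end{align}
For $P_\infty=0$, this is the plant of \cite[Section 8]{WES}.

Let $\cZ$ and $\cP$ be the sets of finite zeros and poles of $P$ in the closed right half plane. We call $P$ \emph{$\delta$-lightly unstable} if all these zeros and poles are simple and
\[
\Re\mu\le\delta|\mu-\mu'|\qquad\text{for all distinct }\mu,\mu'\in\cZ\cup\cP.
\]
The stable poles and zeros are arbitrary, and the frequencies may be spread over any range.

\subsection{Nonlinear controllers}
\begin{theorem}\label{thm:light}
For all $n$, $1\le p<\infty$ and $\eta_0>0$, there is $\delta=\delta(n,p,\eta_0)>0$ such that every $\delta$-lightly unstable $P$ of order $n$ satisfies $\gn\le1+\eta_0$ and $\gamma^*\le1+\eta_0$ for \eqref{sens}. Conversely, every $P$ with $\cZ\ne\emptyset$ or $P_\infty=0$ satisfies $\gn\ge1$ and $\gamma^*\ge1$.
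\end{theorem}
\begin{proof}
Fix $0<\eta<1$, and let $\delta\le1/8$ be small. Constants in $O(\cdot)$ depend only on $n,p$, and those in $O_\eta(\cdot)$ also on $\eta$.

\emph{Step 1: factorization.} For $\mu\in\cZ\cup\cP$, let $\varepsilon_\mu$ be $\delta$ times the distance from $\mu$ to the other points of this set. If there are none, put $\varepsilon_\mu=1+\Re\mu$. Then $\Re\mu\le\varepsilon_\mu$. Define
\[
k_\mu=\frac1{s-\mu+2\varepsilon_\mu},\qquad b_\mu=(s-\mu)k_\mu=1-2\varepsilon_\mu k_\mu.
\]
The impulse response of $k_\mu$ has modulus at most $e^{-\varepsilon_\mu t}$. Thus $\|\varepsilon_\mu k_\mu\|_{(1)}\le1$ and $\|b_\mu\|_{(1)}\le3$. Moreover, $|b_\mu|\le1$ on the imaginary axis, and $|b_\mu(\mu')-1|\le4\delta$ at the other points $\mu'$ of $\cZ\cup\cP$. Put
\[
M=\prod_{\lambda\in\cP}b_\lambda,\qquad N=\prod_{\zeta\in\cZ}b_\zeta,\qquad U=PM/N.
\]
Then $U$ has no finite poles or zeros in the closed right half plane, and $U(\infty)=P_\infty$. Partial fractions give
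\begin{align}\label{pf}
\frac1M=1+\sum_{\lambda\in\cP}\frac{a_\lambda}{s-\lambda},\qquad a_\lambda=O(\varepsilon_\lambda).
\end{align}
The function $N/(s-\zeta)$ has value $(1+O(\delta))/(2\varepsilon_\zeta)$ at $\zeta$, vanishes on the rest of $\cZ$, and has $L_1$ gain $O(1/\varepsilon_\zeta)$. Also $1/M(\zeta)=1+O(\delta)$. So there are $c_\zeta=O(\delta\varepsilon_\zeta)$ such that $X=1+\sum_\zeta c_\zeta N/(s-\zeta)$ agrees with $1/M$ on $\cZ$. It follows that
\[
\|X-1\|_{(1)}=O(\delta),\qquad Y:=(1-XM)/N\in RH_\infty,\qquad Y(\infty)=0.
\]
The functions $M,N,U,X,Y$ are real by conjugate symmetry.

Let $k\ge0$ be the relative degree of $P$. For a large $\Omega>0$, put
\[
V=\Big(\frac\Omega{s+\Omega}\Big)^k,\qquad E=\sum_{\lambda\in\cP}a_\lambda\frac{1-V(s)/V(\lambda)}{s-\lambda},\qquad W=1-M(1-V+E).
\]
By \eqref{pf}, $W=VM\big(1+\sum_\lambda a_\lambda/(V(\lambda)(s-\lambda))\big)$, so $W/U\in RH_\infty$. With $G=(\Omega+\lambda)/(s+\Omega)$, the fraction in $E$ equals $(1+G+\dots+G^{k-1})/(s+\Omega)$. Hence $\|E\|_{(1)}\to0$ as $\Omega\to\infty$. For $k=0$, we simply have $V=W=1$ and $E=0$.

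\emph{Step 2: the controller.} Apply Lemma \ref{lem:track} to the functions $\cos(t\,\Im\lambda)$ and $\sin(t\,\Im\lambda)$ for $\lambda\in\cP$, with rate $\varepsilon_\lambda$ for both. Write $h=\sum_j\theta_jf_j$ for the fit that it assigns to a signal $r$, with $h=0$ if $\cP$ is empty. The controller is
\begin{align}\label{controller}
r=My+(P_\infty M-NU)u,\qquad u=-\frac WU\,(Yr+Mh).
\end{align}
The filter $P_\infty M-NU$ is strictly proper, and on each interval of a fixed sampling grid $h$ is determined by earlier values of $r$. On each such interval, both the controller and the closed loop are linear differential equations with known inputs. So \eqref{controller} is a causal map, and the loop has a unique solution with causal Borel dependence on the inputs.

Put $\tilde w=w+c^T(sI-A)^{-1}d$, where the filter is causal and starts from rest. Then $z=\tilde w+Pu$ and $y=\tilde w+\nu+(P-P_\infty)u$. Hence $r=M(\tilde w+\nu)$. Since $Mc^T(sI-A)^{-1}$ is stable,
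\begin{align}\label{noise}
\|r-Mw\|_p\le\kappa(\|d\|_p+\|\nu\|_p).
\end{align}
Using $P=NU/M$ and $XM+YN=1$, we find
\begin{align}\label{four}
z+\nu=(r-h)+(X-1)r+(1-N)h+N(1-V+E)(Yr+Mh).
\end{align}
Thus $r,h,u,z$ and $y=z-P_\infty u+\nu$ depend on $(w,d,\nu)$ with finite gain. By detectability, so does $x$. The second term of \eqref{four} has norm $O(\delta)\|r\|_p$, and we now estimate the other three.

\emph{Step 3: the first term.} Put $\xi_\lambda=a_\lambda\frac M{s-\lambda}w$. By \eqref{pf},
\[
w=Mw+\sum_\lambda\xi_\lambda,\qquad\|\xi_\lambda\|_p=O(\|w\|_p),\qquad\dot\xi_\lambda=\lambda\xi_\lambda+a_\lambda Mw.
\]
Since $\Re\lambda\le\varepsilon_\lambda$, the derivative of $e^{-it\Im\lambda}\xi_\lambda$ has norm $O(\varepsilon_\lambda\|w\|_p)$. The real and imaginary parts of the functions $e^{-it\Im\lambda}\xi_\lambda$, with suitable signs, are coefficients $\vartheta_j$ with $\sum_j\vartheta_jf_j=-\sum_\lambda\xi_\lambda=Mw-w$. Hence \eqref{track} gives
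\[
\|r-h\|_p\le(1+O(\eta))\|w\|_p+2\|r-Mw\|_p.
\]

\emph{Step 4: the third term.} Telescoping the product $N$ gives
\[
\|(1-N)h\|_p\le2\cdot3^n\sum_{\zeta\in\cZ}\|\varepsilon_\zeta k_\zeta h\|_p.
\]
The signal $h$ is a sum of at most $4n$ terms $\theta(t)e^{it\Im\lambda}$ with $\lambda\in\cP$. In each term, $\theta$ is a step function on a grid of width $\tau$, where $1/\tau=O_\eta(\varepsilon_\lambda)$ and $\|\theta\|_p=O_\eta(\|r\|_p)$. Put $\mu=\zeta-2\varepsilon_\zeta-i\Im\lambda$. Then $\Re\mu\le-\varepsilon_\zeta$ and $|\mu|\ge(1-3\delta)|\zeta-\lambda|$. If $\Delta_l$ is the jump of $\theta$ at $l\tau$, then
\[
e^{-it\Im\lambda}\,k_\zeta\big(\theta e^{it\Im\lambda}\big)=\int_0^te^{\mu(t-t')}\theta(t')\,dt'=\frac1\mu\Big(\sum_{l\tau\le t}\Delta_le^{\mu(t-l\tau)}-\theta(t)\Big).
\]
The sum is bounded in modulus by $\sum_{l\ge0}e^{-\varepsilon_\zeta l\tau}|\theta(t-l\tau)-\theta(t-l\tau-\tau)|$. So its norm is at most $2(1+1/(\varepsilon_\zeta\tau))\|\theta\|_p$, and
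\[
\big\|\varepsilon_\zeta k_\zeta(\theta e^{it\Im\lambda})\big\|_p\le\frac{3\varepsilon_\zeta+2/\tau}{|\mu|}\|\theta\|_p=O_\eta(\delta)\|r\|_p.
\]
Here we used $\varepsilon_\zeta,\varepsilon_\lambda\le\delta|\zeta-\lambda|$.

\emph{Step 5: the fourth term.} This term vanishes if $k=0$. Otherwise, fix the plant and let $\Omega\to\infty$. The filter $V$ is convolution with a probability density that concentrates at $0$. Since $Y$ is strictly proper, $\|(1-V)Y\|_{(1)}\to0$. For $0<t\le\tau_j$, we have $\|\theta_j-\theta_j(\cdot-t)\|_p\le2(t/\tau_j)^{1/p}\|\theta_j\|_p$, and the $f_j$ are Lipschitz. As $p<\infty$, this gives $\|(1-V)h\|_p\le o(1)\|r\|_p$ uniformly in $r$. Since also $\|E\|_{(1)}\to0$, the fourth term has norm at most $\eta\|r\|_p$ for large $\Omega$.

Combining these bounds with \eqref{noise}, the controller attains the level $1+O(\eta)+O_\eta(\delta)$. We choose first $\eta$ and then $\delta$ to obtain $\gn\le1+\eta_0$.

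With $h$ replaced by $0$, a minimal realization of \eqref{controller} is a stabilizing LTI controller. Its closed loop is $(X+N(1-V+E)Y)M$. As $\|M\|_{(2)}\le1$, letting $\Omega\to\infty$ gives $\gamma^*\le1+O(\delta)$.

\emph{Step 6: the lower bound.} Let $K$ attain the level $\gamma$, and put $d=\nu=0$. If $\zeta\in\cZ$, the scalar $\xi=c^T(\zeta I-A)^{-1}x$ satisfies $\dot\xi=\zeta\xi-(z-w)$. Hence, for $\epsilon>0$,
\[
\int_0^\infty e^{-(\zeta+\epsilon)t}(z-w)\,dt=-\epsilon\int_0^\infty e^{-(\zeta+\epsilon)t}\xi\,dt.
\]
Let $\psi=\Re e^{-(\zeta+\epsilon)t}$. The ratio $\|e^{-(\zeta+\epsilon)t}\|_q/\|\psi\|_q$ stays bounded as $\epsilon\to0$. So $\langle\psi,w\rangle\le(\gamma+\kappa\epsilon)\|\psi\|_q\|w\|_p$ for all $w$, which forces $\gamma\ge1$.

If $P_\infty=0$, take $w=1_{[0,\epsilon]}$. Since $\|\dot x\|_p\le\kappa\epsilon^{1/p}$, we have $|z-1|\le\kappa\epsilon$ on $[0,\epsilon]$, and again $\gamma\ge1$. The case $p=2$ gives $\gamma^*\ge1$.
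\end{proof}

If the points of $\cZ\cup\cP$ are simple and lie on the imaginary axis, then $P$ is $\delta$-lightly unstable for every $\delta$. We obtain an exact value.

\begin{corollary}\label{cor:exact}
Suppose that $P$ has no poles or zeros in the open right half plane, and only simple ones on the imaginary axis. If $\cZ\neq\emptyset$ or $P_\infty=0$, then $\gn=\gamma^*=1$ for \eqref{sens} and all $1\le p<\infty$.
\end{corollary}

For these problems, the absence of interaction between boundary zeros in \cite{WES} thus persists for every finite $p$, provided that the controller may be nonlinear.

\subsection{Linear controllers}
For a stabilizing LTI controller, the closed loop $S$ from $w$ to $z$ in \eqref{sens} satisfies the classical interpolation conditions
\begin{align}\label{interp}
S=1\ \text{ on }\cZ,\qquad S=0\ \text{ on }\cP.
\end{align}
Indeed, $S-1$ is $P$ times a stable function, and the transfer function $Sc^T(sI-A)^{-1}$ from $d$ to $z$ is stable. We also use that the $L_p$ gain of a stable system bounds its gain on periodic signals in the $p$-th mean. This follows by applying the system to long truncations.

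\begin{example}
Let $P=1/s$. By Corollary \ref{cor:exact}, $\gn=1$. Every LTI closed loop has $S(0)=0$ and $S(\infty)=1$. Apply $S$ to $w(\Omega t)$ for a trigonometric polynomial $w$, and let $\Omega\to\infty$. By density, $\|w-\bar w\|_p\le\gl\|w\|_p$ for all $w\in L_p[0,2\pi]$, where $\bar w$ is the mean.

For $p=1$, a narrow pulse gives $\gl\ge2$. For $p>1$, let $w$ equal $1$ on one third of the period and $-2^{-1/(p-1)}$ on the rest. Its unique best constant approximation in $L_p$ is $0$, while $\bar w\ne0$ unless $p=2$. Hence $\gl>\gn$ for every finite $p\ne2$.
\end{example}

\begin{theorem}\label{thm:sharp}
Let $1\le p<\infty$, $n\ge2$ and $\delta>0$. There is a $\delta$-lightly unstable $P$ of order $n$, with $P_\infty=1$, $\cZ\ne\emptyset$ and no poles or zeros on the imaginary axis, such that $\gl\ge n^\alpha/C$ for \eqref{sens}. Consequently, part 2 of Theorem \ref{thm:main} holds.
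\end{theorem}
\begin{proof}
Put $m=\lfloor n/2\rfloor$. We specify $\cZ$ and $\cP$, each with at most $2m$ points. We then complete the numerator and the denominator of $P$ to monic polynomials of degree $n$ by powers of $s+1$ and $s+2$, respectively. By \eqref{interp}, every LTI closed loop has $\|S\|_{(p)}\ge1$.

\emph{Case 1.} As $\|S\|_{(p)}=\|S\|_{(q)}$, we may assume $p\ge2$. The Rudin--Shapiro signs $\sigma_1=1,\sigma_2,\dots,\sigma_m\in\{\pm1\}$ satisfy $|\sum_k\sigma_ke^{ikt}|\le5\sqrt m$ for all $t$ \cite{Rudin}. Put $\delta\pm ik$ in $\cZ$ if $\sigma_k=1$, and in $\cP$ otherwise. These points are at least $1$ apart, so $P$ is $\delta$-lightly unstable.

By \eqref{interp}, $H(s)=2S(s+\delta)-1$ satisfies $H(ik)=\sigma_k$. The shift by $\delta$ multiplies the impulse response by $e^{-\delta|t|}$, which is an average of the modulations $e^{i\omega t}$. Modulations preserve the gain on complex signals. Hence that gain of $H$ is at most $2(2\|S\|_{(p)}+1)\le6\|S\|_{(p)}$.

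The system $H$ maps $\sum_k\sigma_ke^{ikt}$ to $\sum_ke^{ikt}$. The latter has modulus at least $m/2$ for $|t|\le1/m$. Therefore
\[
6\|S\|_{(p)}\cdot5\sqrt m\ge\frac m2(\pi m)^{-1/p},
\]
and $\|S\|_{(p)}\ge n^{1/2-1/p}/C$.

\emph{Case 2.} For $R\ge4$, let
\[
\cZ=\{(\delta/2\pm i)R^j:1\le j\le m\},\qquad\cP=\{(\delta/2\pm2i)R^j:1\le j\le m\}.
\]
A point with index $j$ is at least $R^j/2$ away from all the others, so $P$ is $\delta$-lightly unstable. Put $f(t)=e^{-\delta t/2}(\cos t-\cos2t)$. Then $|f(t)|\le2\min\{t^2,e^{-\delta t/2}\}$ for $t\ge0$.

For each $t\ge0$, at most one of the numbers $R^jt$ lies in $[R^{-1/2},R^{1/2})$. The sum of $|f(R^jt)|$ over the other indices tends to $0$ as $R\to\infty$, uniformly in $t$. Choose $R$ so that $\sum_j|f(R^jt)|\le3$ for all $t\ge0$. Let $dS$ be the impulse response of $S$, regarded as a measure. By \eqref{interp}, $\int f(R^jt)\,dS(t)=1$ for each $j$. Summing over $j$ gives $m\le3\|S\|_{(1)}$.

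Finally, the invariant zeros of the channels $u\to z$ and $w\to y$ of \eqref{sens} are the zeros and the poles of $P$. Taking $\delta$ from Theorem \ref{thm:light} gives part 2 of Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:con}
Up to a constant depending only on $p$, the optimal $H_\infty$ norm limits the $L_p$ performance of every noise-tolerant causal controller. We proved this for all plants when $1<p<\infty$, and for SISO plants when $p=1$. LTI controllers can lose a further factor of order $n^{|1/2-1/p|}$, or $n$ when $p=1$, and no more. For lightly unstable sensitivity problems, nonlinear feedback removes this loss.

Our construction has a cost. The margin $\delta$ depends on $n$ and may be very small, and we have no uniform bound on the noise gain $\kappa$. We have not determined how large the gap can be when $\kappa$ is prescribed, or its order for MIMO plants when $p=1$.

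\appendix
\section{Fundamental facts on linear systems}
\begin{fact}[\cite{GA,IS}]\label{fact:order}
For every $\gamma>\gamma^*$, some stabilizing LTI controller of order at most $n$ gives a closed-loop $H_\infty$ norm below $\gamma$.
\end{fact}

\begin{fact}[\cite{FF}; see also \cite{Francis}]\label{fact:four}
Let $R$ be a real rational $2\times2$ block matrix that is bounded on the imaginary axis. Then
\[
\inf_{Q\in RH_\infty}\Big\|R+\begin{pmatrix}Q&0\\0&0\end{pmatrix}\Big\|_{(2)}
\]
is the norm of the compression of $R$ from $L_2(0,\infty)\oplus L_2(\bbR)$ to $L_2(-\infty,0)\oplus L_2(\bbR)$. With only one block, this is Nehari's theorem.
\end{fact}

\begin{fact}[\cite{Bonsall}, with the constant of {\cite[Theorem 1.1]{Treil}}]\label{fact:rkt}
A scalar Hankel operator has norm at most $2\sqrt e$ times its supremum on normalized reproducing kernels. By the Cayley transform and time reversal, the operator $\Gamma$ of Section \ref{sec:case2} therefore satisfies
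\[
\|\Gamma\|\le2\sqrt e\sup_{\Re\lambda>0}\frac{\|\Gamma^*(e^{\lambda t}1_{t<0})\|_2}{\|e^{\lambda t}1_{t<0}\|_2}.
\]
\end{fact}

\begin{fact}[\cite{BD}]\label{fact:BD}
A scalar $H\in RH_\infty$ of degree at most $m$ satisfies $\|H\|_{(1)}\le(2m+1)\|H\|_{(2)}$.
\end{fact}

\section{Proofs of technical lemmas}\label{app:proofs}
\subsection{Proof of Lemma \ref{lem:gain}}
Let $\|H\|_{(2)}=1$, and let $\dot x=\mathcal Ax+\mathcal Bf$ be the state equation of $H$. The space $\mathcal X$ of functions $t\mapsto\mathcal B^Te^{-\mathcal A^Tt}\xi$ is translation invariant and has dimension at most $m$.

Let $I$ be an interval, and let $(v_j)$ be a basis of $\mathcal X$ that is orthonormal in $L_2(I)$. At some $t_0\in I$, we have $\sum_j|v_j(t_0)|^2\le m/|I|$. So $|v(t_0)|^2\le(m/|I|)\int_I|v|^2$ for all $v\in\mathcal X$. By translation invariance,
\begin{align}\label{BE}
\sup_I|v|^2\le\frac m{|I|}\int_{3I}|v|^2\qquad(v\in\mathcal X),
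\end{align}
where $3I$ is the concentric interval of triple length.

Let $f\in L_1\cap L_2$ and $\lambda>0$. Let $\mathcal O$ be the open set where the Hardy--Littlewood maximal function of $|f|$ exceeds $\lambda/\sqrt m$. Then $|\mathcal O|\le C\sqrt m\|f\|_1/\lambda$. A Whitney decomposition partitions $\mathcal O$ into intervals $I$ such that the intervals $3I$ lie in $\mathcal O$ with bounded overlap, and $\int_I|f|\le C|I|\lambda/\sqrt m$.

By \eqref{BE} and the Riesz representation theorem, there is $g_I$ supported in $3I$ with
\[
\langle v,g_I\rangle=\langle v,f1_I\rangle\quad(v\in\mathcal X),\qquad\|g_I\|_2^2\le\frac m{|I|}\Big(\int_I|f|\Big)^2\le C\lambda^2|I|.
\]
The input $f1_I-g_I$ leaves the state at zero at the right end of $3I$. Hence its output is supported in $3I$.

Put $g=f1_{\bbR\setminus\mathcal O}+\sum_Ig_I$. The series converges in $L_2$, and $Hf=Hg$ outside $\mathcal O$. Since $|f|\le\lambda/\sqrt m$ almost everywhere outside $\mathcal O$, we have $\|g\|_2^2\le C\sqrt m\,\lambda\|f\|_1$. Therefore
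\[
|\{|Hf|>\lambda\}|\le|\mathcal O|+\|g\|_2^2/\lambda^2\le C\sqrt m\,\|f\|_1/\lambda.
\]
The Marcinkiewicz interpolation theorem holds for vector-valued functions, with constants independent of the dimension. It gives $\|H\|_{(p)}\le C_p(\sqrt m)^{2/p-1}$ for $1<p<2$. For $p>2$, use $\|H\|_{(p)}=\|H^T\|_{(q)}$. \qed

\subsection{Proof of Lemma \ref{lem:track}}
Order the rates so that $\varepsilon_1\le\dots\le\varepsilon_m$. Put $R=2/\eta$ and $\beta=\min\{1/p,1/2\}$. Choose an integer $\ell$ with
\begin{align}\label{ell}
\ell^{-1/p}\le\eta/2,\qquad6(1+R)^m\ell^{-\beta}\le\eta.
\end{align}

\emph{The grids.} Put $T_1=\eta/\varepsilon_1$ and $\tau_j=T_j/\ell$. Let $T_{j+1}$ be the largest number of the form $\tau_j/k$, with $k$ a positive integer, that does not exceed $\eta/\varepsilon_{j+1}$. Then $\varepsilon_{j+1}T_{j+1}\ge\min\{\varepsilon_j\tau_j,\eta/2\}$. Thus $\varepsilon_j\tau_j\ge\eta/(2\ell^j)$.

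We call the intervals $[kT_j,(k+1)T_j)$ the \emph{$j$-epochs}, and the intervals $[k\tau_j,(k+1)\tau_j)$ the \emph{$j$-rounds}. Each $j$-epoch consists of $\ell$ such rounds, and it lies in a single $i$-round for every $i<j$.

\emph{The rule.} Define $s_j$ and $\rho_j$ by induction on $j$. Put $s_j=|r|+\sum_{i<j}\rho_i$. On the $j$-round starting at $t$, within the $j$-epoch starting at $t_0$, put
\[
\rho_j=R\Big(\frac1{T_j}\int_{t_0}^ts_j^p\Big)^{1/p}.
\]
Then $\|\rho_j\|_p\le R\|s_j\|_p$. By induction, $\|s_j\|_p\le(1+R)^{j-1}\|r\|_p$, so
\begin{align}\label{radii}
R\sum_j\|s_j\|_p\le(1+R)^m\|r\|_p.
\end{align}
Write $e=r-\sum_j\theta_jf_j$ and $e^*=|e|^{p-1}\sgn e$. Fix a $j$-epoch. Let $\theta^k,\rho^k$ denote the values of $\theta_j,\rho_j$ on its $k$-th round. Let $g_k$ be the integral of $e^*f_j$ over this round, and put $G_k=(g_1^2+\dots+g_k^2)^{1/2}$. The rule is $\theta^1=0$ and
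\[
\theta^{k+1}=\text{the point of }[-\rho^k,\rho^k]\text{ nearest to }\theta^k+\rho^kg_k/G_k,
\]
with $0/0=0$. It uses only past data, which proves assertion 1. Since $\rho^k$ is nondecreasing, $|\theta_j|\le\rho_j$. So \eqref{radii} bounds $\|\theta_j\|_p$, and it remains to prove \eqref{track}.

\emph{Regret in one epoch.} Let $u$ be a number with $|u|\le\rho^k$ for all $k$ in a set of consecutive rounds. We claim that, summing over this set,
\begin{align}\label{regret}
\sum_kg_k(u-\theta^k)\le3\rho^\ell G_\ell.
\end{align}
The rounds with $\rho^kG_k=0$ form an initial segment and contribute nothing. For the others, put $D_k=|\theta^k-u|\le2\rho^k$. Projection onto $[-\rho^k,\rho^k]$ does not increase the distance to $u$, so
\[
g_k(u-\theta^k)\le\frac{G_k}{2\rho^k}(D_k^2-D_{k+1}^2)+\frac{\rho^kg_k^2}{2G_k}.
\]
We have $G_k/\rho^k-G_{k-1}/\rho^{k-1}\le(G_k-G_{k-1})/\rho^k$. By summation by parts, the first terms add up to at most $2\rho^\ell G_\ell$. Since $g_k^2/G_k\le2(G_k-G_{k-1})$, the second terms add up to at most $\rho^\ell G_\ell$. This proves \eqref{regret}.

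Denote the epoch by $I$. H\"older's inequality on each round shows that $(g_k)$ has $q$-norm at most $\tau_j^{1/p}\|e^*1_I\|_q$. Comparing the $2$-norm with the $q$-norm in $\bbR^\ell$ gives $G_\ell\le T_j^{1/p}\ell^{-\beta}\|e^*1_I\|_q$. Hence
\begin{align}\label{epoch}
\rho^\ell G_\ell\le R\,\ell^{-\beta}\|s_j1_I\|_p\|e^*1_I\|_q.
\end{align}

\emph{Truncating the competitor.} Let $\bar\vartheta_j$ be the average of $\vartheta_j$ on each $j$-epoch. Then
\begin{align}\label{avg}
\|\bar\vartheta_j\|_p\le\|\vartheta_j\|_p,\qquad\|\vartheta_j-\bar\vartheta_j\|_p\le T_j\|\dot\vartheta_j\|_p\le\eta\|\dot\vartheta_j\|_p/\varepsilon_j.
\end{align}
In each $j$-epoch, the rounds with $\rho_j<|\bar\vartheta_j|$ form an initial segment. Let $\mathcal D_j$ be the union of the last rounds of the nonempty segments, and let $\mathcal U_j$ be the union of their other rounds. The value of $\rho_j$ on such a last round measures $s_j$ on all the earlier rounds of the epoch. Therefore
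\[
\|s_j1_{\mathcal U_j}\|_p\le\|\bar\vartheta_j\|_p/R,\qquad\|\bar\vartheta_j1_{\mathcal D_j}\|_p\le\ell^{-1/p}\|\bar\vartheta_j\|_p.
\]
Define $\vartheta_j^\flat=0$ on $\mathcal U_1\cup\dots\cup\mathcal U_j\cup\mathcal D_j$, and $\vartheta_j^\flat=\bar\vartheta_j$ elsewhere. Then $|\vartheta_j^\flat|\le\rho_j$. Since the grids are nested, on each $j$-epoch $\vartheta_j^\flat$ vanishes on an initial segment of rounds and is constant afterwards.

Put $e^\flat=r-\sum_j\vartheta_j^\flat f_j$. If $j$ is the least index with $t\in\mathcal U_j$, then $\vartheta_i^\flat(t)=0$ for all $i\ge j$, so $|e^\flat(t)|\le s_j(t)$. Hence, at every $t$,
\[
|e^\flat|\le\Big|r-\sum_j\bar\vartheta_jf_j\Big|+\sum_j\big(|\bar\vartheta_j|1_{\mathcal D_j}+s_j1_{\mathcal U_j}\big).
\]
With \eqref{ell} and \eqref{avg}, this yields
\begin{align}\label{flat}
\|e^\flat\|_p\le\Big\|r-\sum_j\vartheta_jf_j\Big\|_p+\eta\sum_j\Big(\|\vartheta_j\|_p+\frac{\|\dot\vartheta_j\|_p}{\varepsilon_j}\Big).
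\end{align}

\emph{Conclusion.} We may assume $e\neq0$. Then
\[
\|e^*\|_q\|e\|_p=\langle e^*,e\rangle=\langle e^*,e^\flat\rangle+\sum_j\int e^*f_j(\vartheta_j^\flat-\theta_j)\,dt.
\]
On each epoch, apply \eqref{regret} to the two parts where $\vartheta_j^\flat$ is constant. Sum over the epochs with \eqref{epoch} and H\"older's inequality. By \eqref{radii} and \eqref{ell}, the sum over $j$ is at most $\eta\|r\|_p\|e^*\|_q$. Thus $\|e\|_p\le\|e^\flat\|_p+\eta\|r\|_p$, and \eqref{flat} gives \eqref{track}. \qed

\end{document}
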